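# The exact step-size condition for the incremental proximal gradient scheme with a least squares penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a sum of $m$ convex functions over the least squares solutions of a linear system, using the incremental proximal gradient method with penalization. The known convergence theorem requires square summable step sizes. For regularly decreasing step sizes $\alpha_k$, we show that the iterates converge on every such problem if and only if $\sum_k k^{r/2-1}\alpha_k^r<\infty$. The exponent $r>2$ is explicit, and depends on $m$ and on the length of the penalty step. For $m=1$ the condition becomes $\alpha_k=O(k^{-1/2})$. For $m\ge2$ the step size $k^{-1/2}$ can fail, and a longer penalty step strictly reduces the set of safe step sizes.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $F_i=f_i+h_i$ for $i=1,\dots,m$. Here $f_i:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $h_i:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Let $A\ne0$ be a bounded linear operator with closed range from $\mathcal H$ to a Hilbert space, and put $g(x)=\frac12\|Ax-\mathbf b\|^2$ and $L_g=\|A\|^2$. We study the problem

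$$
\text{minimize }\ \sum_{i=1}^mF_i(x)\qquad\text{subject to }\ x\in\arg\min g, \tag{1}
$$

whose solution set is denoted by $\mathcal S$.

Petrot and Nimana [10] proposed a method for (1), with a general smooth convex $g$. It combines the incremental proximal method of Bertsekas [6] with the penalization of Attouch and Czarnecki [3]. Each cycle takes one gradient step of length $\alpha_k\beta_k$ on $g$, and then one proximal gradient step of length $\alpha_k$ on each $F_i$. They prove convergence in $\mathbb R^n$ for real-valued $f_i$, assuming $\sum\alpha_k^2<\infty$ and the Attouch–Czarnecki summability condition. They also raise the bound on $\alpha_k\beta_k$ from $1/L_g$, used in their earlier work, to $2/L_g$. Both of their applications have a least squares penalty, and their experiments favor penalty steps near the new bound.

These hypotheses treat the length of the penalty step and the decay of $\alpha_k$ as unrelated. We ask whether they are: *how slowly may $\alpha_k$ decay, and does the longer penalty step have a price?*

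The closest results known to us all require square summability when the penalty has quadratic growth. This applies to the gradient penalty scheme of Peypouquet [11]. It also applies to the non-incremental method of Boţ, Chenchene, Csetnek and Hulett [7, Theorem 2.3], whose weak convergence is proved for parameters of order $k^{-\delta}$ with $1/2<\delta\le1$. For bounded solution sets, slower decay is known to drive the distance to $\mathcal S$ to zero in non-incremental schemes [9]. That statement does not give convergence of the iterates.

We obtain a necessary and sufficient condition. One consequence is the following. Let $m\ge2$, let $\alpha_k\beta_k$ be constant, and take

$$
\alpha_k=k^{-1/2}\big(\log(k+1)\big)^{-\frac12+\frac1{m+1}}.
$$

Then the method converges on every problem if $\alpha_k\beta_k<1/L_g$, and it can be unbounded if $1/L_g\le\alpha_k\beta_k<2/L_g$. For $m=1$ we reach the endpoint $\delta=1/2$, at which the Attouch–Czarnecki condition fails.

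The exponent comes from the sector angle of a nonsymmetric bilinear form attached to one cycle. A related lack of symmetry appears in the theorem that cycles of three or more projections have no variational characterization [4]. We combine subgradient inequalities by the multiplier technique of Zames and Falb [12], taking a fractional derivative as the multiplier. Our finite-dimensional examples were suggested by rough vertical curves in Heisenberg groups [1, 8], and they reuse coordinates as in Assouad's embedding [2].

We end this section with the tools we need. The Fenchel conjugate of $f$ is $f^*$. Opial's lemma [5] states that $(x_k)$ converges weakly to a point of $\mathcal S\neq\emptyset$ if $\lim\|x_k-u\|$ exists for every $u\in\mathcal S$ and all weak sequential cluster points lie in $\mathcal S$. For $0<s<1$ and $\delta\in\mathbb R$,

$$
\int_0^\infty\omega^{-1-s}(1-e^{\mathrm i\omega\delta})\,d\omega=C_s|\delta|^se^{-\mathrm i\pi s\,\mathrm{sgn}(\delta)/2},\qquad C_s>0. \tag{2}
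$$

We write $\Delta z_k=z_{k+1}-z_k$. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Algorithm and Convergence Result

**Algorithm 1** ([10]). Choose $x_1\in\mathcal H$. For $k\ge1$, set

$$
\varphi_{1,k}=x_k-\alpha_k\beta_k\nabla g(x_k),
$$

$$
\varphi_{i+1,k}=\operatorname{prox}_{\alpha_kf_i}\big(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\big),\qquad i=1,\dots,m,
$$

and $x_{k+1}=\varphi_{m+1,k}$.

We use the following hypotheses.

- **(H1)** $\mathcal S\neq\emptyset$, and for each $u\in\mathcal S$ there are $v_i^*\in\partial F_i(u)$ with $\sum_iv_i^*\in(\ker A)^\perp$.
- **(H2)** $(\alpha_k)$ is nonincreasing and tends to $0$, with $\inf_kk\alpha_k>0$ and $\inf_k\alpha_{2k}/\alpha_k>0$.
- **(H3)** $\alpha_k\beta_kL_g=q$ for all $k$, where $0<q<2$.

Let $\phi=\phi(m,q)$ be the smallest positive root of

$$
(2-q)\sin(m\phi)\cos\phi+q\cos(m\phi)\sin\phi=0, \tag{3}
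$$

and put

$$
\theta=\frac\pi2-\phi,\qquad\sigma=\frac{2\phi}\pi,\qquad r=\frac\pi\theta=\frac2{1-\sigma}\in(2,\infty].
$$

The last hypothesis is the following.

- **(H4$_r$)** $\sum_kk^{r/2-1}\alpha_k^r<\infty$. For $r=\infty$ this means $\sup_k\sqrt k\,\alpha_k<\infty$.

**Remark 1.**

(i) Hypothesis (H1) holds whenever $\mathcal S\ne\emptyset$ and the $f_i$ are continuous. Hypothesis (H3) holds in all experiments of [10]. Every nonincreasing square summable sequence satisfies (H4$_r$).

(ii) If $m=1$, then $\phi=\pi/2$ and $r=\infty$. If $m\ge2$, the left side of (3) is positive on $(0,\frac\pi{2m}]$. On $(\frac\pi{2m},\frac\pi m)$ the equation reads $-\cot(m\phi)\tan\phi=(2-q)/q$, and the left side increases from $0$ to $\infty$. Hence $1/r$ is strictly increasing in $q$, with these values:

| | $q\to0$ | $q=1$ | $q\to2$ |
|---|---|---|---|
| $1/r$ | $\frac12-\frac1m$ | $\frac12-\frac1{m+1}$ | $\frac12-\frac1{2m}$ |

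For $m=2$ one has $\sin\theta=\sqrt q/2$.

Our main results are the next two theorems.

**Theorem 2.** *Under (H1)–(H3) and (H4$_r$), the sequence $(x_k)$ converges weakly to a point of $\mathcal S$.*

**Theorem 3.** *Fix $m\ge1$, $q\in(0,2)$, and step sizes satisfying (H2).*

*(i) If (H4$_r$) fails, there is a problem (1) in $\ell^2$ for which every run satisfying (H3) is unbounded. In this problem the $f_i$ are Lipschitz, $h_i=0$, $A$ is an orthogonal projector, and $0\in\mathcal S$. If $m=1$, the space can be taken to be $\mathbb R^2$.*

*(ii) If $m\ge2$ and (H4$_{r'}$) fails for some $r'\in(r,\infty)$, such a problem exists in $\mathbb R^n$, where $n$ depends only on $m,q,r'$.*

Theorem 3 is proved in Section 3. The lemmas used in both proofs are in the Appendix.

**Proof of Theorem 2.** Fix $u\in\mathcal S$. After a translation and the subtraction of constants, we may assume $u=0$ and $F_i(0)=0$. Then $\arg\min g=\ker A$ and $\varphi_{1,k}=x_k-Qx_k$, where $Q=qA^*A/L_g$. We only consider indices so large that $L\alpha_k\le1/4$.

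*Step 1: one cycle.* Let $\Pi$ be the orthogonal projector onto $\mathcal R=(\ker A)^\perp$. For $V=(y,v_1,\dots,v_m)$ and $V'$ in $\mathcal R\times\mathcal H^m$, define

$$
\mathsf RV=Qy+\sum_iv_i,\qquad\Phi(V)=\sum_iF_i^*(v_i)\ge0,\qquad|V|^2=\tfrac12\langle(2Q-Q^2)y,y\rangle+\tfrac12\sum_i\|v_i\|^2,
$$

$$
a(V,V')=\langle y,Qy'\rangle+\Big\langle Qy,\sum_iv_i'\Big\rangle+\sum_{l\le i}\langle v_l,v_i'\rangle .
$$

Since $A$ has closed range and $q<2$, the norm $|\cdot|$ is equivalent to the product norm. Expanding the square gives

$$
a(V,V)=|V|^2+\tfrac12\|\mathsf RV\|^2. \tag{4}
$$

By (H1) there is $V^*$ with $\mathsf RV^*=0$ and $\Phi(V^*)=0$.

Put $v_{i,k}=(\varphi_{i,k}-\varphi_{i+1,k})/\alpha_k$ and $V_k=(\Pi x_k/\alpha_k,v_{1,k},\dots,v_{m,k})$. Then $\Delta x_k=-\alpha_k\mathsf RV_k$, and for every $V'$,

$$
\sum_i\langle\varphi_{i+1,k},v_i'\rangle=\langle x_k,\mathsf RV'\rangle-\alpha_ka(V_k,V').
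$$

We have $v_{i,k}\in\partial f_i(\varphi_{i+1,k})+\nabla h_i(\varphi_{i,k})$. Convexity and the descent lemma therefore give

$$
F_i(\varphi_{i+1,k})+F_i^*(v_{i,k})\le\langle\varphi_{i+1,k},v_{i,k}\rangle+\tfrac L2\alpha_k^2\|v_{i,k}\|^2 .
$$

Let $p_k=\frac12\|x_k\|^2+\sum_{s<k}\alpha_s\Phi(V_s)\ge0$. Summing over $i$ and using (4) gives the first inequality below. The second is the Fenchel–Young inequality, and it holds for every $V'$:

$$
\begin{aligned}
\Delta p_k+(1-L\alpha_k)\alpha_k^2|V_k|^2&\le-\alpha_k\sum_iF_i(\varphi_{i+1,k})\\
&\le\alpha_k^2a(V_k,V')+\alpha_k\big[\Phi(V')-\langle x_k,\mathsf RV'\rangle\big].
\end{aligned} \tag{5}
$$

For every $x\in\mathcal H$ we also have the identity

$$
\alpha_t\big[\Phi(V_t)-\langle x,\mathsf RV_t\rangle\big]=\Delta p_t-\tfrac12\big(\|x_{t+1}-x\|^2-\|x_t-x\|^2\big). \tag{6}
$$

*Step 2: dyadic windows.* Let $W_j=\{2^j,\dots,2^{j+2}-1\}$, $\overline W_j=W_j\cup\{2^{j+2}\}$, $\hat\alpha_j=\alpha_{2^j}$ and $B_j=2^j\hat\alpha_j^2$. By (H2), $\alpha_k\asymp\hat\alpha_j$ on $\overline W_j$. Thus (H4$_r$) says that $(B_j)\in\ell^{r/2}$. In particular $\hat\alpha_j\le C2^{-j/2}$.

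Let $\bar V_j$ be the mean of $V_k$ over $W_j$ with weights $\alpha_k^2$. Put

$$
O_j=\max_{s,t\in\overline W_j}|p_t-p_s|,\qquad E_j=\sum_{k\in W_j}\alpha_k^2|V_k-\bar V_j|^2,\qquad D_j=\max_{s,t\in\overline W_j}\|x_t-x_s\|^2,
$$

and $\Gamma_j=O_j+E_j+D_j$. Our aim is to show $\sum_j\Gamma_j<\infty$. Taking $V'=V^*$ in (5) gives $\Delta p_k+\frac12\alpha_k^2|V_k|^2\le C\alpha_k^2$, so

$$
\sum_{k\in W_j}\alpha_k^2|V_k|^2\le C(B_j+O_j). \tag{7}
$$

A *profile* on $W_j$ is a function $\rho:W_j\to[1,2]$ of total variation at most $2$. With sums over $W_j$, define

$$
b(\rho)=\sum\rho_k\alpha_k^2\asymp B_j,\qquad V^\rho=\frac1{b(\rho)}\sum\rho_k\alpha_k^2V_k,\qquad Y(\rho)=\sum\rho_k\big(\Delta p_k+\alpha_k^2|V_k-V^\rho|^2\big).
$$

Note that $b(\rho)\mathsf RV^\rho=-\sum\rho_k\alpha_k\Delta x_k$. Summation by parts and (7) give

$$
|V^\rho|^2\le C(1+\Gamma_j/B_j),\qquad b(\rho)\|\mathsf RV^\rho\|^2\le C2^{-j}D_j,\qquad Y(\rho)\ge-CO_j. \tag{8}
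$$

Put $\eta=2-2^{1-\sigma}\in(0,1]$ and fix $\varepsilon\in(0,1)$. From now on, $C$ and $c$ are independent of $\varepsilon$, while constants $K,K_1,\dots$ may depend on $\varepsilon$. None of them depends on $J$ below.

Lemma 7 provides $j_0$ with $2^{-j_0/2}\le\varepsilon$ and the following property. For every $J\ge j_0$ and all profiles $\rho_j,\rho_j'$ on $W_j$ with $b(\rho_j)=b(\rho_j')$,

$$
\sum_{j=j_0}^J\Big[\eta\, b(\rho_j)\,a\big(V^{\rho_j},V^{\rho_j'}-V^{\rho_j}\big)+(1-\eta)Y(\rho_j)+Y(\rho_j')\Big]\le K+C\varepsilon\Sigma_J, \tag{9}
$$

where $\Sigma_J=\sum_{j=j_0}^J\Gamma_j$. We apply (9) twice.

*Step 3: bounding $O_j$ and $E_j$.* Let $s\le t$ in $\overline W_j$ maximize $p_t-p_s$, and call the maximum $M_j\ge0$. Take $\rho_j=\rho_j'=1+\mathbf 1_{[s,t)}$, and put $\delta_j=p_{2^{j+2}}-p_{2^j}$. Then

$$
Y(\rho_j)\ge\delta_j+M_j+E_j,\qquad O_j\le2M_j-\delta_j.
$$

Hence $O_j+E_j\le2Y(\rho_j)-3\delta_j$. The sum of the $\delta_j$ telescopes and is bounded below, because $p_k\ge0$. So (9) yields

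$$
\sum_{j=j_0}^J(O_j+E_j)\le K_1+C\varepsilon\Sigma_J. \tag{10}
$$

*Step 4: bounding $D_j$.* Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and

$$
\Theta_j=\max_{2^{j+1}\le t\le2^{j+2}}\ 2^{-j}\sum_{s\in I_j}\|x_t-x_s\|^2,
$$

with the maximum attained at $t^*$. The triangle inequality gives $D_j\le8(\Theta_{j-1}+\Theta_j)$.

Put $\kappa_{st}=\alpha_s^2\alpha_t^2/(3B_j)$ for $s\in I_j$ and $s\le t<t^*$, and $\kappa_{st}=0$ otherwise. Define $\rho,\rho'$ on $W_j$ by

$$
(\rho_s-1)\alpha_s^2=\sum_t\kappa_{st},\qquad(\rho_t'-1)\alpha_t^2=\sum_s\kappa_{st}.
$$

Both take values in $[1,2]$. The first is monotone and the second is unimodal, so both are profiles. Moreover,

$$
b(\rho)=b(\rho'),\qquad b(\rho)(V^{\rho'}-V^\rho)=\sum_{s,t}\kappa_{st}(V_t-V_s).
$$

Apply (5) with $k=s$ and $V'=V_t$, substitute (6) with $x=x_s$, multiply by $\kappa_{st}/\alpha_s^2$, and sum. The terms containing $\Delta p$ have total size at most $CO_j$, by summation by parts. Since $(\alpha_t)$ is nonincreasing,

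$$
\sum_{t=s}^{t^*-1}\alpha_t\big(\|x_{t+1}-x_s\|^2-\|x_t-x_s\|^2\big)\ge\alpha_{t^*-1}\|x_{t^*}-x_s\|^2 .
$$

Using (4), we obtain

$$
c\Theta_j\le CO_j+\sum_{s,t}\kappa_{st}\Big[a(V_s,V_t-V_s)+\tfrac12\|\mathsf RV_s\|^2+L\alpha_s|V_s|^2\Big].
$$

Replacing the first argument of $a$ by $V^\rho$ costs at most $CE_j$, because $b(\rho)|V^\rho-\bar V_j|^2\le2E_j$. By (8) for the constant profile, the terms $\|\mathsf RV_s\|^2$ contribute at most $CE_j+C2^{-j}D_j$. The last terms are bounded by (7). Therefore

$$
c\Theta_j\le b(\rho)\,a(V^\rho,V^{\rho'}-V^\rho)+C(O_j+E_j)+C2^{-j/2}(1+\Gamma_j).
$$

Now (8), (9) and (10) give $\sum_{j=j_0}^JD_j\le K_2+C\varepsilon\Sigma_J$. Together with (10), this gives $\Sigma_J\le K_3+C\varepsilon\Sigma_J$. Choosing $\varepsilon$ small proves $\sum_j\Gamma_j<\infty$.

*Step 5: convergence.* Since $\sum_jO_j<\infty$, the sequence $(p_k)$ converges. The sum in its definition is nondecreasing and at most $p_k$, so it converges too. Hence $\lim\|x_k-u\|$ exists, for every $u\in\mathcal S$.

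Let $\bar x_j$ and $\psi_{i,j}$ be the means of $x_k$ and $\varphi_{i+1,k}$ over $W_j$, with weights $\alpha_k$. We have $\|\varphi_{i+1,k}-x_k\|+\|\Pi x_k\|\le C\alpha_k|V_k|$. So (7) gives $\psi_{i,j}-\bar x_j\to0$ and $\Pi\bar x_j\to0$. By (5), Jensen's inequality and (H2),

$$
\sum_iF_i(\psi_{i,j})\le O_j\Big/\sum_{k\in W_j}\alpha_k\longrightarrow0 .
$$

Let $\bar x$ be a weak sequential cluster point of $(x_k)$. Since $D_j\to0$, along a subsequence of windows $\bar x_j$ and all the $\psi_{i,j}$ converge weakly to $\bar x$. Thus $\bar x\in\ker A$ and $\sum_iF_i(\bar x)\le0$, which means $\bar x\in\mathcal S$. Opial's lemma completes the proof. ∎

**Remark 4.**

(i) Let $m\ge2$, $\gamma\ge0$ and $\alpha_k=k^{-1/2}(\log(k+1))^{-\gamma}$. The method converges on every problem exactly when $\gamma>1/r$. For $\gamma<1/r$ it fails already in some $\mathbb R^n$. With Remark 1(ii), this gives the consequence stated in the Introduction. For $m=2$ and $0<\gamma<1/4$, the safe penalty steps are exactly those with $q<4\sin^2(\pi\gamma)$.

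(ii) Theorem 2 needs no Lipschitz continuity of the $f_i$ and no averaging of the iterates; compare the remarks after the main theorem of [10].

## 3. Examples of Divergence

### 3.1 From cycles to unbounded runs

Let $P\ne0$ be an orthogonal projector on a Hilbert space $\mathcal H_0$. A *cycle* is a tuple $V=(y,v_1,\dots,v_m)\in\mathcal H_0^{m+1}$ with $qPy+\sum_iv_i=0$. Put

$$
X_i(V)=y-qPy-\sum_{l\le i}v_l,\qquad T_i(V,V')=\langle X_i(V),v_i-v_i'\rangle .
$$

Note that $X_m(V)=y$, and that $T_i$ is additive under orthogonal direct sums of cycles.

Given $s\in(0,1]$ and $\delta_0>0$, call a positive sequence $(c_n)_{n\ge0}$ *$s$-admissible* if $c_{n+1}/c_n\in[\frac12,2]$ and $\sum_nc_n^{1/s}\le\delta_0$.

**Claim.** *Suppose $\mathcal H_0,P,K,\delta_0$ are such that every $s$-admissible sequence has a bounded sequence of cycles $V^n=(y^n,v^n_1,\dots,v^n_m)$ with*

$$
T_i(V^n,V^l)\ge c_n\quad(l>n),\qquad T_i(V^n,V^l)\ge-K2^{n-l}c_l\quad(l<n) \tag{11}
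$$

*for all $i$. If (H4$_{r'}$) fails for $r'=2/(1-s)$, then a problem as in Theorem 3 exists in $\mathcal H_0\times\mathbb R$.*

*Proof.* We first choose $(c_n)$. Put $\Lambda=2K+2$, $\nu(k)=\lfloor\log_\Lambda(\alpha_1/\alpha_k)\rfloor$ and $B_n'=\sum_{\nu(k)=n}\alpha_k^2$. Let $N_n$ be the number of indices with $\nu(k)\le n$. Then $k\le N_{\nu(k)}$ and

$$
\Lambda^{-2n}N_n\le C\sum_{l\le n}\Lambda^{-2(n-l)}B_l' .
$$

By Young's convolution inequality, $(B_n')\in\ell^{r'/2}$ would imply (H4$_{r'}$). So $(B'_n)\notin\ell^{r'/2}$, and by duality there is a nonnegative $(c_n)\in\ell^{1/s}$ with $\sum_nB_n'c_n=\infty$. After convolution with $2^{-|n|}$ and rescaling, this sequence is $s$-admissible, and

$$
\sum_k\alpha_k^2c_{\nu(k)}=\infty. \tag{12}
$$

Put $d_n=\Lambda^{-n}c_n$. For $l<n$ we have $d_n+\Lambda^{-n}K2^{n-l}c_l\le(K+1)(2/\Lambda)^{n-l}d_l\le d_l$. So (11) gives

$$
\Lambda^{-n}T_i(V^n,V^l)\ge d_n-d_l\qquad\text{for all }n,l. \tag{13}
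$$

On $\mathcal H_0\times\mathbb R$ define $A(y,\xi)=(Py,0)$, $\mathbf b=0$, $h_i=0$ and

$$
f_i(y,\xi)=\sup_n\big(\langle v_i^n,y\rangle-d_n\xi\big).
$$

These functions are convex and Lipschitz. If $Py=0$, then $\sum_if_i(y,\xi)\ge-md_n\xi\to0$. Hence $0\in\mathcal S$.

Every subgradient $(u,-e)$ of $f_i$ lies in the closed convex hull of the points $(v_i^l,-d_l)$. So $e\ge0$, and the $\xi$-coordinate never decreases during a run. Also, (13) gives $\langle X_i(V^n),v_i^n-u\rangle\ge\Lambda^n(d_n-e)$. If the subgradient is taken at $(y,\xi)$, then $\langle y,u-v_i^n\rangle\ge\xi(e-d_n)$. Consequently, for $\alpha>0$,

$$
\langle y-\alpha X_i(V^n),u-v_i^n\rangle\ge(\alpha\Lambda^n-\xi)(d_n-e). \tag{14}
$$

Suppose a run $x_k=(y_k,\xi_k)$ is bounded, with $|\xi_k|\le\Xi$. Let $n(k)$ be the least $n\geq0$ with $\alpha_k\Lambda^n\ge\Xi+1$, and put $z_k=\alpha_ky^{n(k)}$. For large $k$, with $\alpha=\alpha_k$ and $n=n(k)$, the right side of (14) is at least $d_n-Ce$ at each proximal step.

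Compare the $\mathcal H_0$-components of the substeps with the points $\alpha_kX_i(V^{n(k)})$. The penalty step does not increase the distance, because $\|I-qP\|\le1$. Each proximal step decreases the squared distance by at least $2\alpha_k$ times the left side of (14). Hence

$$
\|y_{k+1}-z_k\|^2\le\|y_k-z_k\|^2-2m\alpha_kd_{n(k)}+C\Delta\xi_k .
$$

The sequence $(z_k)$ has bounded variation, since $(\alpha_k)$ is monotone and $\alpha_k\asymp\Lambda^{-n(k)}$. Summing gives $\sum_k\alpha_kd_{n(k)}<\infty$. But $n(k)-\nu(k)$ is bounded, so $\alpha_kd_{n(k)}\asymp\alpha_k^2c_{\nu(k)}$. This contradicts (12). ∎

### 3.2 Proof of Theorem 3

*The case $m=1$.* Take $s=1$, $\delta_0=1$, $\mathcal H_0=\mathbb R$ and $P=I$. Put $v^n=q+\sum_{l<n}c_l$ and $y^n=-v^n/q$. Then $T_1(V^n,V^l)=v^n(v^l-v^n)/q$, so (11) holds.

*Part (ii).* Put $s=1-2/r'\in(\sigma,1)$. Let $V(\tau)$ be the finite-dimensional curve of cycles from Lemma 9. Take $V^n=V(\tau_n)$, where $\tau_n=\sum_{l<n}c_l^{1/s}$. The first inequality in (11) is immediate. The second follows from $(\tau_n-\tau_l)^s\le\sum_{l\le j<n}c_j\le2^{n-l}c_l$.

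*Part (i) for $m\ge2$.* Choose $\kappa>0$ with $2\kappa<\sigma$ and $s:=\sigma+2\kappa<1$. Let $V_\varepsilon$ and $\mu(\varepsilon)$ be as in Lemma 8. For $\omega_0$ large, define cycles in $L^2((\omega_0,\infty);\mathbb C^2)$, with $P$ acting pointwise, by

$$
U(\tau)(\omega)=\omega^{-(1+\sigma)/2}e^{\mathrm i\omega\tau}\,V_{\omega^{-\kappa}} .
$$

They are uniformly bounded because $2\kappa<\sigma$. We have

$$
T_i\big(U(\tau),U(\tau+\delta)\big)=\int_{\omega_0}^\infty\omega^{-1-\sigma}\operatorname{Re}\big[\mu(\omega^{-\kappa})(e^{\mathrm i\omega\delta}-1)\big]\,d\omega .
$$

For $|\delta|\le1$, replacing $\mu(\omega^{-\kappa})$ by $e^{-\mathrm i\theta}$ and $\omega_0$ by $0$ costs $O(|\delta|^s)$. Since $\theta+\pi\sigma/2=\pi/2$, formula (2) shows that the resulting integral is $0$ for $\delta\ge0$ and $-C_\sigma\sin(2\theta)|\delta|^\sigma$ for $\delta<0$. After rescaling $U$,

$$
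T_i\big(U(\tau),U(\tau+\delta)\big)=-4\max(-\delta,0)^\sigma+O(|\delta|^s).
$$

Let $V(\tau)$ and $\delta_0\le1$ come from Lemma 9 for this $s$. Given a $\sigma$-admissible $(c_n)$, put $\tau_n=\sum_{l<n}c_l^{1/\sigma}$ and $U^n=\frac12(U(\tau_n)+U(\tau_{n+1}))$. By bilinearity, $T_i(U^n,U^l)$ is the average of

$$
T_i\big(U(\tau),U(\tau')\big)-T_i\big(U(\tau),U(\tilde\tau)\big)
$$

over $\tau,\tilde\tau\in\{\tau_n,\tau_{n+1}\}$ and $\tau'\in\{\tau_l,\tau_{l+1}\}$.

For $l>n$, only $(\tau,\tilde\tau)=(\tau_{n+1},\tau_n)$ contributes a main term. Also $\tau_{l+1}-\tau_n\le C(\tau_l-\tau_n)$. Therefore

$$
T_i(U^n,U^l)\ge c_n-C_1(\tau_l-\tau_n)^s,
$$

with $C_1$ independent of $(c_n)$. Hence $V^n=U^n\oplus\sqrt{C_1}\,V(\tau_n)$ satisfies the first inequality in (11). For $l<n$,

$$
|T_i(V^n,V^l)|\le C(\tau_{n+1}-\tau_l)^\sigma\le C2^{n-l}c_l,
$$

which is the second. The Claim, applied with exponent $\sigma$, completes the proof. ∎

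### 3.3 A penalty that is not least squares

Quadratic growth of $g$ cannot replace the least squares form. For $x=(y,\xi)\in\mathbb R^2$, let $\mathcal C=\{(v,w):w\le-v^2/4\}$ and

$$
g(x)=\tfrac12y^2+\max_{p\in\mathcal C}\big(\langle p,x\rangle-\tfrac12\|p\|^2\big).
$$

Take $m=1$, $f_1(x)=-y$ and $h_1=0$. Then $\nabla g(x)=(y,0)+\operatorname{proj}_{\mathcal C}x$ is Lipschitz, $\mathcal S=\arg\min g=\{0\}\times[0,\infty)$, and $g\ge\frac12\operatorname{dist}^2(\cdot,\mathcal S)$.

Let $\alpha_k\beta_k=\lambda>0$ and $\xi_1\ge0$. Then $\operatorname{proj}_{\mathcal C}x_k=(v_k,-v_k^2/4)$, where

$$
y_k=v_k\big(1+\tfrac12\xi_k+\tfrac18v_k^2\big),\qquad\Delta\xi_k=\tfrac\lambda4v_k^2,\qquad\Delta y_k=\alpha_k-\lambda(y_k+v_k).
$$

If the run is bounded, then $(v_k)\in\ell^2$. Hence $(y_k)\in\ell^2$, and so $(\alpha_k)\in\ell^2$. For general penalties, the square summability assumed in [10] is therefore necessary.

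## 4. Conclusions

Under (H2) and (H3), condition (H4$_r$) is necessary and sufficient for Algorithm 1 to converge on all problems (1) that satisfy (H1). For $m\ge2$, the condition becomes strictly more demanding as the penalty step grows. The critical logarithmic exponent $1/r$ is the same for Hilbert spaces as for the class of all Euclidean spaces. At that exponent our counterexample is infinite-dimensional, and we have not determined the threshold in a fixed dimension when $m\ge2$.

## Appendix

### A. Key Tool Lemmas for Convergence

Let $\mathbf L$ be the $m\times m$ matrix with $\mathbf L_{il}=1$ for $l\le i$ and $0$ otherwise. Put $M=\mathbf L+(1/q-1)\mathbf 1\mathbf 1^\top$.

**Lemma 5.** *The maximum of $|\arg\xi^*M\xi|$ over $\xi\in\mathbb C^m\setminus\{0\}$ is $\theta$. Moreover, $a(V,\overline V)$ lies in the sector $\{|\arg z|\le\theta\}\cup\{0\}$ for every $V$ in the complexification of $\ker\mathsf R$.*

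*Proof.* We have $\operatorname{Re}\xi^*M\xi=\frac12|\xi|^2+(\frac1q-\frac12)|\sum_i\xi_i|^2>0$, and the set of arguments is symmetric about $0$.

If $\vartheta\in[0,\pi/2)$ is the largest argument, then the Hermitian matrix $(e^{-\mathrm i\vartheta}M-e^{\mathrm i\vartheta}M^\top)/\mathrm i$ is semidefinite. A maximizer lies in its kernel, so

$$
M\xi=e^{2\mathrm i\vartheta}M^\top\xi .
$$

Conversely, any nonzero solution of this system with $\vartheta\in[0,\pi/2)$ has $\arg\xi^*M\xi=\vartheta$.

Put $\psi=\pi/2-\vartheta$ and $\zeta=e^{-2\mathrm i\psi}$. Subtracting consecutive rows gives $\xi_{i+1}=\zeta\xi_i$. The first row then becomes $1+(1-q)\zeta=\zeta^m(1-q+\zeta)$, that is,

$$
\sin((m+1)\psi)+(1-q)\sin((m-1)\psi)=0 .
$$

This is (3). Hence the largest $\vartheta$ is $\pi/2-\phi=\theta$.

If $\mathsf RV=0$, then

$$
a(V,\overline V)=\sum_{i,l}M_{il}\langle v_l,\bar v_i\rangle+\big(\langle y,Q\bar y\rangle-q^{-1}\|Qy\|^2\big).
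$$

The bracket is nonnegative because $0\le Q\le qI$. Expanding the first sum in an orthonormal basis proves the second statement. ∎

**Lemma 6.** *Given $b_1,\dots,b_N>0$, there are weights $w_{nl}\ge0$, $0\le n<l\le N+1$, with the following properties.*

*(i) For $1\le n\le N$, $\sum_{l>n}w_{nl}=\sum_{l<n}w_{ln}=b_n$. Also $\sum_{n=1}^Nw_{0n}=\|b\|_{\ell^{r/2}}$.*

*(ii) If $b_n=b_{n+1}$, then $w_{n,n+1}=\eta b_n$.*

*(iii) For all $U_1,\dots,U_{N+1}\in\ker\mathsf R$,*

$$
\sum_{1\le n<l\le N+1}w_{nl}\,a(U_n,U_l-U_n)\le-\sum_{n=1}^Nw_{0n}\,a(U_{N+1},U_n-U_{N+1}).
$$

*Proof.* First let $\sigma<1$. Partition $\mathbb R$ into consecutive intervals $J_0,\dots,J_{N+1}$, with $|J_n|=b_n^{1/(1-\sigma)}$ for $1\le n\le N$. Put $w_{0,N+1}=0$, and for the other pairs put

$$
w_{nl}=\sigma(1-\sigma)\int_{J_n}\int_{J_l}(t-s)^{-1-\sigma}\,dt\,ds .
$$

For a bounded interval of length $\ell$, this integral against the half-line on either side equals $\ell^{1-\sigma}$. This gives (i) and (ii).

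Let $Z=Z_n:=U_n-U_{N+1}$ on $J_n$ for $n\ge1$, and $Z=0$ on $J_0$. Then

$$
\sum_{1\le n<l\le N+1}w_{nl}\,a(Z_n,Z_n-Z_l)=\sigma(1-\sigma)\int_0^\infty h^{-1-\sigma}\int_{\mathbb R}a\big(Z(s),Z(s)-Z(s+h)\big)\,ds\,dh .
$$

By Plancherel's theorem and (2), the right side is a positive multiple of

$$
\operatorname{Re}\int_{\mathbb R}|\omega|^\sigma e^{\mathrm i\pi\sigma\,\mathrm{sgn}(\omega)/2}\,a\big(\hat Z(\omega),\overline{\hat Z(\omega)}\big)\,d\omega .
$$

Fubini's theorem applies because $|\hat Z(\omega)|^2\le C/(1+\omega^2)$. The real part of the integrand is nonnegative, by Lemma 5 and $\theta+\pi\sigma/2=\pi/2$. Finally, (i) gives $\sum_{1\le n<l}w_{nl}(Z_l-Z_n)=-\sum_nw_{0n}Z_n$. Writing $U_n=Z_n+U_{N+1}$ proves (iii).

If $\sigma=1$, then $\theta=0$, so the same argument works for every exponent $\sigma'<1$. Let $\sigma'\uparrow1$ along a sequence for which the finitely many weights converge. ∎

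**Lemma 7.** *The estimate (9) holds.*

*Proof.* Let $\rho$ be a profile on $W_j$. Multiply (5) by $\rho_k$ and sum. Use

$$
\sum\rho_k\alpha_k^2|V_k|^2=\sum\rho_k\alpha_k^2|V_k-V^\rho|^2+b(\rho)|V^\rho|^2,
$$

together with (4), (7) and (8). For every $V'$ this gives

$$
Y(\rho)\le b(\rho)\,a(V^\rho,V'-V^\rho)+I(\rho,V')+C2^{-j/2}(1+\Gamma_j), \tag{15}
$$

where $I(\rho,V')=\sum_{k\in W_j}\rho_k\alpha_k[\Phi(V')-\langle x_k,\mathsf RV'\rangle]$. Note that $I(\rho,V^*)=0$.

Let $\rho'$ be a profile on $W_l$ with $l\ge j$, and let $k\in W_j$. Convexity of $\Phi$, identity (6) and summation by parts give

$$
b(\rho')\big[\Phi(V^{\rho'})-\langle x_k,\mathsf RV^{\rho'}\rangle\big]\le C\hat\alpha_l\Big(O_l+\max_{t\in\overline W_l}\|x_t-x_k\|^2\Big)\le C\hat\alpha_l(l-j+1)\sum_{i=j}^l\Gamma_i .
$$

Consequently,

$$
I(\rho,V^{\rho'})\le C\,2^{-(l-j)/2}\sqrt{B_j/B_l}\;(l-j+1)\sum_{i=j}^l\Gamma_i. \tag{16}
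$$

Choose $G\geq1$ with $\sum_{d\ge G}(d+1)^22^{-d/2}\le\varepsilon$, and choose $j_0$ large with $2^{-j_0/2}\le\varepsilon$. Fix a residue class modulo $G$. List the vectors $V^{\rho_j},V^{\rho_j'}$, for $j\in[j_0,J]$ in this class, in increasing order of $j$. Call them $U_1,\dots,U_N$, and put $U_{N+1}=V^*$. Give both vectors from window $j$ the mass $b(\rho_j)$, and take the weights of Lemma 6.

Consider each pair $1\le n<n'\le N+1$ whose vectors do not come from the same window. Apply (15) to $U_n$ with $V'=U_{n'}$, multiply by $w_{nn'}/b_n$, and add. By Lemma 6(i) and (ii), the total weight is $1-\eta$ for the first vector of a window and $1$ for the second. So this class's share of the left side of (9) is at most

$$
\sum_{1\le n<n'\le N+1}w_{nn'}\,a(U_n,U_{n'}-U_n), \tag{17}
$$

plus the error terms from (15).

If $U_n$ and $U_{n'}$ come from windows $j$ and $l$, then $w_{nn'}\le\min(b_n,b_{n'})$. Hence $w_{nn'}/b_n\le C\sqrt{B_l/B_j}$. By (16), the terms $I$, summed over all classes, are at most

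$$
C\Sigma_J\sum_{d\ge G}(d+1)^22^{-d/2}\le C\varepsilon\Sigma_J .
$$

The last terms of (15) total at most $C+C\varepsilon\Sigma_J$.

It remains to bound (17). Let $U^\circ=U-(0,\dots,0,\mathsf RU)\in\ker\mathsf R$. Replacing $U,U'$ by $U^\circ,U'^\circ$ changes $a(U,U'-U)$ by at most

$$
C(|U|+|U'|)\big(\|\mathsf RU\|+\|\mathsf RU'\|\big).
$$

For windows $j\le l$, this is at most

$$
C\big[2^{-j/2}(|U|^2+|U'|^2)+2^{j/2}\|\mathsf RU\|^2+2^{l/2}\|\mathsf RU'\|^2\big],
$$

where the last term vanishes if $U'=V^*$. By (8) and the row and column sums in Lemma 6(i), the total weighted change is at most $C+C\varepsilon\Sigma_J$.

After this replacement, Lemma 6(iii) and (8) bound (17) by

$$
C\sum_nw_{0n}\Big(1+\sqrt{\Gamma_{j(n)}/B_{j(n)}}\Big)\le C\varepsilon^{-1}\|B\|_{\ell^{r/2}}+C\varepsilon\sum_n\Gamma_{j(n)} .
$$

Here $j(n)$ is the window of $U_n$, and we used $w_{0n}\le b_n$. Adding over the $G$ classes proves (9). ∎

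### B. Cycles for the Examples

Let $m\ge2$. We write $(\cdot,\cdot)$ for a complex inner product, linear in its first argument, and regard a complex space as a real one through $\operatorname{Re}(\cdot,\cdot)$. On $\mathbb C^2$, let $P$ be the projector onto the first coordinate.

**Lemma 8.** *For small $\varepsilon>0$ there are cycles $V_\varepsilon$ in $\mathbb C^2$, continuous in $\varepsilon$ and of norm $O(1/\varepsilon)$, such that $-(v_i,X_i(V_\varepsilon))=\mu(\varepsilon)$ for every $i$, where $\mu(\varepsilon)=e^{-\mathrm i\theta}+O(\varepsilon^2)$.*

*Proof.* By Lemma 5, choose $\xi$ with $\xi^*M\xi=me^{\mathrm i\theta}$. For $\chi\in\mathbb C^m$ with $\sum_i\chi_i=0$, consider the cycle

$$
y=\Big(-\frac1q\sum_i\xi_i,\ \frac1\varepsilon\Big),\qquad v_i=(\xi_i,\varepsilon\chi_i).
$$

The required equations are

$$
\xi_i\overline{(M\xi)_i}-\chi_i+\varepsilon^2\chi_i\overline{(\mathbf L\chi)_i}=\mu,\qquad i=1,\dots,m.
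$$

At $\varepsilon=0$ they form an invertible linear system in $(\chi,\mu)$, and summing them gives $\mu=e^{-\mathrm i\theta}$. Apply the real implicit function theorem with parameter $\varepsilon^2$. ∎

**Lemma 9.** *Let $\sigma<s<1$. There are $\delta_0\in(0,1]$ and a bounded family of cycles $V(\tau)$, $0\le\tau\le\delta_0$, in a finite-dimensional space, such that for every $i$:*

- *$|T_i(V(\tau),V(\tau'))|\le C|\tau'-\tau|^s$ for all $\tau,\tau'$;*
- *$T_i(V(\tau),V(\tau'))\ge(\tau'-\tau)^s$ for $\tau<\tau'$.*

*Proof.* Since $\pi/2<\theta+\pi s/2<\pi$, formula (2) lets us fix $\varepsilon$ so that $\mu=\mu(\varepsilon)$ satisfies $\operatorname{Re}\mu>0$ and

$$
\int_0^\infty\omega^{-1-s}\operatorname{Re}[\mu(e^{\mathrm i\omega}-1)]\,d\omega>0 .
$$

We take $V(\tau)=V_\varepsilon\otimes\tilde z(\tau)$ for a curve $\tilde z$ in $\mathbb C^{d+1}$, with projector $P\otimes I$. For every $i$,

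$$
T_i(V(\tau),V(\tau'))=\operatorname{Re}\big[\mu\,(\tilde z(\tau')-\tilde z(\tau),\tilde z(\tau))\big].
$$

*The frequencies.* The function $x\mapsto e^{-sx}\operatorname{Re}[\mu(e^{\mathrm ie^x}-1)]$ is continuous, decays exponentially at both ends, and has positive integral. Its Riemann sums of mesh $h$ converge uniformly in the shift of the grid. So for a small fixed $h>0$ and $\omega_j=e^{jh}$,

$$
\sum_{j\in\mathbb Z}\omega_j^{-s}\operatorname{Re}[\mu(e^{\mathrm i\omega_j\delta}-1)]\ge4\delta^s\qquad(\delta>0).
$$

The terms with $j<0$ contribute $O(\delta)$. Hence, for $\delta_0$ small, the sum $S(\delta)$ over $j\ge0$ satisfies $S(\delta)\ge3\delta^s$ on $(0,\delta_0]$. Also $|S(\delta)|\le C|\delta|^s$ for both signs of $\delta$.

*The first $d$ coordinates.* Let $e^{dh}\ge2$, and let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis of $\mathbb C^d$. Put

$$
z(\tau)=\sum_{j\ge0}\omega_j^{-s/2}e^{\mathrm i\omega_j\tau}\mathbf e_{j\bmod d},
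$$

$$
H(\tau)=\operatorname{Re}\Big[\mu\,{\sum}'(\omega_j\omega_l)^{-s/2}\frac{\omega_j}{\omega_j-\omega_l}e^{\mathrm i(\omega_j-\omega_l)\tau}\Big].
$$

The primed sum runs over $j,l\ge0$ with $j\ne l$ and $j\equiv l\pmod d$. The fractions have modulus at most $2$, so $H$ is bounded and Hölder continuous of order $s/2$. Expanding the inner product gives

$$
\operatorname{Re}\big[\mu\,(z(\tau+\delta)-z(\tau),z(\tau))\big]=S(\delta)+H(\tau+\delta)-H(\tau)+\mathcal E,
$$

where

$$
|\mathcal E|\le|\mu|\,{\sum}'(\omega_j\omega_l)^{-s/2}\Big|\int_0^\delta\omega_je^{\mathrm i\omega_jt}(1-e^{-\mathrm i\omega_lt})\,dt\Big| .
$$

Each integral is at most $6\min(1,\omega_j|\delta|)\min(1,\omega_l|\delta|)$ in modulus. For $\omega_j|\delta|\le1$ this follows by direct estimation. For $\omega_l|\delta|\le1<\omega_j|\delta|$, integrate by parts. In the remaining case, evaluate the integral.

Put $t_j=\log(\omega_j|\delta|)$. Since $|t_j-t_l|\ge dh$ in the primed sum,

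$$
|\mathcal E|\le C|\delta|^s\,{\sum}'e^{-s(|t_j|+|t_l|)/2}\le C_h\,e^{-sdh/4}|\delta|^s .
$$

Fix $d$ so large that $|\mathcal E|\le|\delta|^s$.

*The last coordinate.* For $N>2\sup|H|$, put $z_0(\tau)=\sqrt{2(N-H(\tau))/\operatorname{Re}\mu}$ and $\tilde z=(z,z_0)$. This real coordinate contributes

$$
-\big(H(\tau+\delta)-H(\tau)\big)-\tfrac12\operatorname{Re}\mu\,\big(z_0(\tau+\delta)-z_0(\tau)\big)^2 .
$$

The first part cancels the increment of $H$. The second is $O(|\delta|^s/N)$, and so has modulus at most $|\delta|^s$ for $N$ large. Thus $T_i(V(\tau),V(\tau+\delta))$ differs from $S(\delta)$ by at most $2|\delta|^s$, which proves both inequalities. ∎
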